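# Minimax robust weighting for varying coefficient models with missing observations and unknown selection probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** When selection depends only on covariates that are always observed, a regression can be estimated from the complete cases without weighting. This paper asks what the selection probability is worth when there are outliers. The setting is a linear varying coefficient model with Huber contamination, in which outliers undergo the same selection as the other observations. Suppose that each cluster of $m$ observations, with unspecified dependence, shares a selection probability of which only a lower bound $p$ is known. For symmetric unimodal errors, the threshold for testing between two coefficient functions and the minimax bias for location are exactly those for complete data, with the contamination odds divided by $\tanh^2(m\operatorname{artanh}\sqrt p)$. For small $p$ this factor is about $m^2p$, whereas inverse probability weights estimated within clusters achieve about $mp$. Under a regular design, the pointwise minimax rate for coefficients of Hölder order at most two is obtained uniformly in $m$, $p$ and the contamination level. For independent observations and a selection probability of Hölder order $s\le2$, the rate is obtained up to a logarithmic factor, and it can depend on $s$ when $p$ tends to zero.

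**Keywords** Breakdown point · Chebyshev polynomials · Inverse probability weighting · Local linear estimation · MAR

**Mathematics Subject Classification** 62G35 · 62G08 · 62C20

## 1 Introduction

This paper studies the purpose of weighting in robust estimation with observations that are missing at random (MAR). Bravo (2019) estimates varying coefficient models by combining bounded scores, local linear smoothing and inverse probability weighting (IPW). In his Eq. (2) the selection probability depends on covariates only. It therefore factors out of the likelihood, and the unweighted complete case estimator is already consistent. It is natural to ask whether weighting achieves anything here and, if so, how much must be known about the selection probability.

Outliers provide an answer. If regular observations are selected with probability $p$ and outliers lie where selection is certain, the contamination odds among the complete cases are multiplied by $1/p$. The simulation design in Bravo (2019) does place its outliers where the selection probability is almost one. Weighting by the true inverse probability removes the inflation. The problem solved here is how much of it can be removed when the probability is unknown.

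The usual arguments for and against weighting concern misspecification and variance; see Wooldridge (2007) and, recently, Vazquez et al. (2026). Sued and Yohai (2013), Cantoni and de Luna (2018) and Chérief-Abdellatif and Näf (2025) study the robustness of particular estimators with missing data. The closest minimax theory is that of Ma et al. (2024). They contaminate a model with data missing completely at random, and their arbitrary contamination model gives a bias of order $\epsilon/p$ for a normal mean. There the outliers also control their own missingness, so the question of learning a selection probability does not arise.

The tools come from elsewhere. Lee and Weidner (2021) use polynomials in the propensity score, estimated from observations with common covariates, to bound treatment effects. Polynomial approximation and moment matching are used as in Lepski et al. (1999) and Wu and Yang (2019). A change of regime at $m\approx\log n$ occurs for binomial mixtures in Vinayak et al. (2019), and the scale $(n\log n)^{-s/(s+d)}$ occurs for entropy estimation in Han et al. (2020). The lower bounds also use the two-point argument of Huber (1964) and a randomized selection probability in the manner of Robins and Ritov (1997).

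The paper makes three contributions. First, for clusters of $m$ arbitrarily dependent observations that share an unrestricted selection probability, it finds the exact testing threshold and the exact minimax bias for location under symmetric unimodal errors. They are attained by Chebyshev weights, which can be negative. Second, it finds the minimax rate for the coefficient function at a point, and shows that the gain from clustering is quadratic in $m$ up to a logarithmic cluster size and linear afterwards. Third, for independent observations it finds the rate, up to a logarithmic factor, when the selection probability is Hölder smooth. Both rate results assume a regular design and smoothness of order at most two.

Section 2 describes the model and the estimators, Sect. 3 states the results, Sect. 4 gives two examples and Sect. 5 concludes. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the total variation norm of a measure, $\otimes$ is the Kronecker or the measure product, and $T_m$ is the Chebyshev polynomial of degree $m$.

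## 2 The statistical model and estimators

An observation is $Z=(Y,X_1,V)$, where $V=(X_2^T,U)^T\in[0,1]^d$. Put $X=(1,X_1^T,X_2^T)^T\in\mathbb R^k$; either of $X_1$ and $X_2$ may be absent. A regular observation has a law $P$ under which
$$Y=X^T\alpha(U)+\xi. \tag{1}$$

The sample consists of $n$ independent and identically distributed clusters. Cluster $i$ contains $m$ observations $Z_{i1},\dots,Z_{im}$ with a common value $V_i$. With probability $1-\epsilon$ the cluster is regular: each $Z_{ij}$ has law $P$, and their dependence is unspecified. With probability $\epsilon\le1/2$ it is drawn from an arbitrary law $H$. Given all these variables, the indicators $\delta_{ij}$ are independent and
$$\Pr(\delta_{ij}=1)=\pi(V_i),\qquad p\le\pi\le1, \tag{2}$$
where $0<p<1$. We observe $V_i$, the indicators, and those $Z_{ij}$ for which $\delta_{ij}=1$. For $m=1$ this is the selection model of Bravo (2019), with $Y$ and $X_1$ missing together. Let $\Pi_0$ be the class of all Borel functions $\pi$ with values in $[p,1]$.

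Let $N_i=\sum_j\delta_{ij}$. For a polynomial $q(x)=\sum_{j=1}^mb_jx^j$ define
$$c_q(N)=\sum_{j=1}^m b_j\binom Nj\Big/\binom mj,\qquad \widehat M(\phi)=\sum_{i:N_i>0}\frac{c_q(N_i)}{N_i}\sum_{j=1}^m\delta_{ij}\phi(Z_{ij}). \tag{3}$$
Then $c_q(0)=0$ and $c_q(N_i)$ is conditionally unbiased for $q(\pi(V_i))$. The indicators in a cluster are exchangeable, so
$$n^{-1}E\widehat M(\phi)=(1-\epsilon)\int q(\pi)\phi\,dP+\epsilon\int q(\pi)\phi\,d\bar H, \tag{4}$$
where $\bar H$ is the average marginal of $H$. If $q$ is positive on $[p,1]$, its *effective selection probability* is
$$\kappa(q)=\min_{[p,1]}q\Big/\max_{[p,1]}q .$$

Complete case analysis corresponds to $q(x)=x$, and has $\kappa(q)=p$. IPW with $\widehat\pi(V_i)=N_i/m$, which is the kernel estimate with a vanishing bandwidth, corresponds to $q(x)=1-(1-x)^m$, and has $\kappa(q)=1-(1-p)^m$. Two further choices are used below:
$$q^*(x)=\frac{T_m\big(\frac{1+p}{1-p}\big)-T_m\big(\frac{1+p-2x}{1-p}\big)}{T_m\big(\frac{1+p}{1-p}\big)+1},\qquad q_D(x)=\frac1{2D}\sum_{j=1}^D\{1-T_j(1-2x)\}\quad(D\le m). \tag{5}$$
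Since $T_m(\frac{1+p}{1-p})=\cosh(2m\operatorname{artanh}\sqrt p)$, the polynomial $q^*$ maps $[p,1]$ onto $[p_m,1]$, where
$$p_m=\tanh^2\big(m\operatorname{artanh}\sqrt p\big)\le\min(1,m^2p). \tag{6}$$

To estimate $\alpha(u)$ at a fixed $u\in(0,1)$, take $h\le\min(u,1-u)$ and put $\tilde U=(U-u)/h$, $W=(1,\tilde U)^T\otimes X$ and
$$g_a(Z)=\omega(X)\,W\,\psi(Y-W^Ta).$$
Here $\psi(z)=\max\{-1,\min(1,z)\}$ is Huber's function and $\omega(X)=(1+\|X\|^2/2)^{-1/2}$. Divide the window $|\tilde U|\le1$ into blocks $A$ by cutting each coordinate of $(X_2,\tilde U)$ into $J_0$ equal intervals, where $J_0$ is a large constant depending only on $k$ and $d$. The estimator $\widehat\alpha(u)$ consists of the first $k$ coordinates of
$$\widehat a\in\arg\min_{\|a\|\le C_0\sqrt{2k}}\|\widehat\Psi(a)\|,\qquad\widehat\Psi(a)=\sum_A\frac{\widehat M(g_a1_A)}{\widehat M(1_A)}. \tag{7}$$
Terms with a zero denominator are omitted, and $C_0$ is the constant in A1–A3 below. Normalizing by blocks prevents a heavily selected part of the window from dominating the fit.

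## 3 Minimax results

Unless stated otherwise, "worst case" and "uniformly" refer to all $\pi\in\Pi_0$, all $H$ and all forms of dependence within regular clusters.

### 3.1 Estimation

The first result concerns the location submodel, where the answer is exact.

**Theorem 1** *Fix $m$, $p$, $\epsilon$ and a law of the covariates under which $V$ has a density. Let $Y=\theta+\xi$ with $\theta\in\mathbb R$, where $\xi$ is independent of the covariates and has a positive symmetric unimodal density with distribution function $F$. If $\epsilon<p_m/(1+p_m)$, put*
$$b^*=F^{-1}\Big(\frac12+\frac{\epsilon}{2(1-\epsilon)p_m}\Big). \tag{8}$$
*The weighted median $\widehat\theta=\inf\{z:\widehat M(\operatorname{sign}(Y-z))\le0\}$ based on $q^*$ satisfies $\Pr(|\widehat\theta-\theta|>b^*+\eta)\to0$ uniformly, for every $\eta>0$. For every $n$ and every estimator $\tilde\theta$, the worst case value of $\Pr(|\tilde\theta-\theta|\ge b^*)$, taken also over $\theta$, is at least $1/2$.*

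*If $\epsilon\ge p_m/(1+p_m)$, this lower bound holds with any finite number in place of $b^*$.*

The best possible breakdown point is therefore $p_m/(1+p_m)$. With $p_m$ replaced by one, (8) is the minimax bias of Huber (1964).

For the full model, fix $C_0\ge5$. For $0<s\le2$, let $\mathcal H(s)$ be the class of functions on Euclidean space that are bounded by $C_0$ and satisfy the following condition. If $s\le1$, the function is $s$-Hölder with constant $C_0$. If $s>1$, its gradient is bounded by $C_0$ and is $(s-1)$-Hölder with constant $C_0$. Assume that $P$ satisfies:

- **A1** The density of $V$ lies between $1/C_0$ and $C_0$, the components of $X_1$ are bounded by $C_0$, and $\operatorname{Var}(X_1|V)\succeq I/C_0$.
- **A2** Given $(X,U)$, the error $\xi$ is symmetric and $\Pr(|\xi|\le1/2\mid X,U)\ge1/C_0$.
- **A3** The components of $\alpha$ belong to $\mathcal H(\beta)$, where $0<\beta\le2$.

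For a class $\Pi$ of selection probabilities, let
$$\mathcal R(\Pi)=\inf_{\tilde\alpha}\sup E\|\tilde\alpha-\alpha(u)\|.$$
The supremum is over $P$ satisfying A1–A3, $\pi\in\Pi$, $H$ and the dependence within clusters. Define
$$n_e=n\min(1,mp),\qquad\epsilon_0=n_e^{-\frac{\beta+1}{2\beta+1}},\qquad r(\kappa)=\min\Big\{1,\ \epsilon_0+\frac\epsilon\kappa\Big\}^{\frac\beta{\beta+1}}. \tag{9}$$
The term $\epsilon_0$ gives the usual rate $n_e^{-\beta/(2\beta+1)}$. The exponent on the contamination term is familiar from density estimation (Liu and Gao 2019). In the next two theorems the constants $c,C>0$ depend only on $C_0,k,d,u,\beta$ and $s$.

**Theorem 2** *For all $n$, $m$, $p$ and $\epsilon$,*
$$c\,r(\kappa)\le\mathcal R(\Pi_0)\le C\,r(\kappa),$$
*where*
$$\kappa=\min\{1,\ pm\min(m,L)\},\qquad L=\log\Big(e+\frac{\epsilon}{mp\,\epsilon_0}\Big).$$
*The upper bound is attained by (7) with $q=q_D$, $D=\lceil\sqrt{m\min(m,L)}/11\rceil$ and a suitable $h$.*

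The factor $m^2p$ suggested by Theorem 1 is thus available up to cluster size $L$. For larger clusters the variance of the weights limits the factor to $mLp$.

With independent observations, smoothness replaces clustering. Let $\Pi_s$ consist of the restrictions to $[0,1]^d$ of the functions $\mathbb R^d\to[p,1]$ in $\mathcal H(s)$.

**Theorem 3** *Let $m=1$, $0<s\le2$ and $\gamma=s/(s+d)$. For all $n$, $p$ and $\epsilon$,*
$$c\,r\big(\min\{1,pn^\gamma L^{2-\gamma}\}\big)\le\mathcal R(\Pi_s)\le C\,r\big(\min\{1,pn^\gamma L^{\gamma}\}\big),$$
*where $L=\log\{e+\epsilon/(pn^\gamma\epsilon_0)\}$. The upper bound is attained by applying (7) to groups of observations with nearby values of $V$.*

**Remark 1** If $\pi$ is revealed to the statistician, the minimax rate is $r(1)$, and it is attained with inverse probability weights (see the proof of Theorem 2). Without outliers all these rates coincide, and knowing $\pi$ does not improve the rate. With outliers, ignorance of a Hölder selection probability costs nothing in rate if $p\ge n^{-s/(s+d)}$, and can cost a power of $n$ for smaller $p$. For fixed $p$ the rates differ only by constant factors.

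**Remark 2** The bounds in Theorem 3 differ by at most a power of $\log n$. This gap is not closed here. They have the same order when $p\ge n^{-\gamma}$ or $L$ is bounded.

### 3.2 Inference

Consider testing $H_0:\alpha=\alpha_0$ against $H_1:\alpha=\alpha_1$ for two given functions. Assume that the covariates have the same law under both hypotheses and that $V$ has a density. Assume also that $\xi$ is independent of the covariates and has a symmetric unimodal density with distribution function $F$. Conditions A1–A3 are not needed. The total variation distance between the two laws of $Z$ is
$$\Delta=E\big[2F\big(|X^T(\alpha_1-\alpha_0)(U)|/2\big)-1\big],$$
which is assumed positive. The weighted sign test rejects $H_0$ when $\widehat M(\phi)>0$, where
$$\phi(Z)=\operatorname{sign}\{X^T(\alpha_1-\alpha_0)(U)\}\ \operatorname{sign}\{Y-X^T(\alpha_0+\alpha_1)(U)/2\}.$$

**Theorem 4** *Fix $m$, $p$ and $\epsilon$, and make the assumptions of this subsection.*

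(i) *If $p_m\Delta>\epsilon/(1-\epsilon)$, both error probabilities of the weighted sign test based on $q^*$ tend to zero uniformly.*

(ii) *If $p_m\Delta\le\epsilon/(1-\epsilon)$, then for every $n$ the two worst case error probabilities of every test sum to at least one.*

The next proposition describes other weights.

**Proposition 1** *In the setting of Theorem 4, let $q$ be positive on $[p,1]$. The weighted sign test based on $q$ is uniformly consistent if $\kappa(q)\Delta>\epsilon/(1-\epsilon)$, and is not if $\kappa(q)\Delta<\epsilon/(1-\epsilon)$. If all the coefficients $c_q(N)$ are nonnegative, then $\kappa(q)\le e\,mp$.*

Since $p_m\sim m^2p$ as $p\to0$, optimal weights of the form (3) must take negative values when $m\ge3$ and $p$ is small.

**Remark 3** Theorem 4 also holds under monotone dropout, where observation $j$ is seen only if $\delta_{i1}\cdots\delta_{ij}=1$. These data are a function of the data in Sect. 2, which gives (ii). For (i), the statistic $\sum_i\phi(Z_{i1})\sum_jb_j\delta_{i1}\cdots\delta_{ij}$ is observable and has a mean of the form (4).

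**Remark 4** It matters that outliers obey (2). If they may also choose their indicators, Theorem 4 holds with $1-(1-p)^m$ in place of $p_m$, and within-cluster IPW becomes optimal. For sufficiency, its cluster terms lie in $[-1,1]$, and their regular mean has the correct sign and size at least $\{1-(1-p)^m\}\Delta$. For necessity, take $\pi\equiv p$ and identical observations within clusters. The observed regular laws $O_0,O_1$ are then at distance $\{1-(1-p)^m\}\Delta$, and $O_0+(O_1-O_0)_+=O_1+(O_0-O_1)_+$.

## 4 Examples

### 4.1 Small clusters

Table 1 evaluates $\kappa/(1+\kappa)$, the contamination level beyond which the weighted sign test fails however distant the alternative is.

**Table 1** Breakdown points for $p=0.1$

| Weights | $m=1$ | $m=2$ | $m=3$ | $m=5$ | $m=10$ |
|---|---|---|---|---|---|
| Complete case | .091 | .091 | .091 | .091 | .091 |
| Within-cluster IPW | .091 | .160 | .213 | .291 | .394 |
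| Chebyshev (optimal) | .091 | .248 | .363 | .462 | .499 |

For $m=3$ we have $p_3=p(3+p)^2/(1+3p)^2$. When $p=0.1$, the optimal total weights of clusters with one, two and three complete cases are $2.38$, $-0.44$ and $1$. IPW gives all three the same total weight.

### 4.2 Rare selection

Let $m=1$, $\beta=2$ and $p=\epsilon=n^{-1/2}$. If $\pi$ is known, the minimax rate is $n^{-1/5}$. If $\pi$ is unrestricted, no estimator is uniformly consistent. Over $\Pi_s$ with $s\le2$, the rate is $n^{-1/5}$ when $s\ge3d/7$. When $s<3d/7$ it is $n^{-2s/(3s+3d)}$, up to a logarithmic factor.

## 5 Conclusions

When selection depends only on covariates, weighting protects a robust estimator against outliers that are selected more often than regular observations. This paper has measured that protection by an effective selection probability. The value is exact for testing and location with clusters of fixed size, sharp in order for pointwise estimation with clusters of any size, and sharp up to logarithms for Hölder selection probabilities. The rate optimal estimators are tuned with knowledge of $p$, $\epsilon$ and the smoothness. Adaptation, nonlinear links and the logarithmic factor in Theorem 3 remain open.

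## Appendix

Write $d_V$ for the total variation distance, $d_H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $d_C=\int(dP-dP')^2/(dP+dP')$. Then $d_V^2\le d_H^2\le d_C\le2d_H^2$, and $d_H^2$ is subadditive over products. The point mass at $x$ is $\mathbb D_x$. A model with contamination level below $\epsilon$ is also a model with level $\epsilon$, because $H$ may include a regular component.

### A.1 Lemmas for the upper bounds

**Lemma 1** *Let $1\le D\le m$, $x\in[0,1]$, $v=\min(1,D^2x)$ and $N\sim\mathrm{Bin}(m,x)$. Then*
$$v/12\le q_D(x)\le v,\qquad E\,c_{q_D}(N)^2\le12e^{30D^2/m}q_D(x).$$

*Proof* By continuity we may take $0<x<1$. With $\vartheta=\arcsin\sqrt x$,
$$q_D(x)=\frac1D\sum_{j=1}^D\sin^2j\vartheta=\frac12+\frac1{4D}-\frac{\sin(2D+1)\vartheta}{4D\sin\vartheta}.$$
The upper bound follows from $|\sin j\vartheta|\le j\sin\vartheta$. If $D^2x\ge1$, the last expression is at least $1/4$. Otherwise $D\vartheta\le\arcsin1$, so $\sin j\vartheta\ge j\sqrt x/2$ for $j\le D$, and $q_D(x)\ge D^2x/12$.

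Expand $c_{q_D}(N)$ in the orthonormal products of the $m$ standardized Bernoulli variables. By symmetry this gives
$$\operatorname{Var}c_{q_D}(N)=\sum_{j=1}^D\binom mj^{-1}a_j^2,\qquad a_j=\{x(1-x)\}^{j/2}q_D^{(j)}(x)/j! .$$
Bernstein's inequality (DeVore and Lorentz 1993, Chap. 4) states that a polynomial of degree at most $D$ bounded by one on $[0,1]$ is bounded by $e^{D\varrho}$ on $\{w\in\mathbb C:|w|+|1-w|\le\cosh\varrho\}$.

Let $w=x+z\sqrt{x(1-x)}$ with $|z|=\varrho=j/D$. The inequality $|w|\le(x^2+|w|^2)/(2x)$ and its analog for $1-w$ give $|w|+|1-w|\le1+\varrho^2/2\le\cosh\varrho$. Applying Bernstein's inequality to $q_D(w)$ and to $q_D(w)/(D^2w)$ yields
$$|q_D(w)|\le e^j\min(1,D^2|w|)\le e^j(1+j)\sqrt v\le(2e)^j\sqrt v .$$
Cauchy's estimate in $z$ gives $a_j^2\le v(2eD/j)^{2j}$. Since $\binom mj\ge(m/j)^j$, $j^j\ge j!$ and $4e^2<30$, the variance is at most $v(e^{30D^2/m}-1)$. Adding $q_D(x)^2\le v$ completes the proof. ∎

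Now let $\widehat M=\sum_gc_g\mathbb E_g$ be a sum over finitely many independent groups. Here $c_g$ is a function of the data in group $g$, and $\mathbb E_g$ is the empirical distribution of its complete cases, or zero if there are none. For a uniformly bounded VC-subgraph class $\Phi$ and a set $A$,
$$E\sup_{\phi\in\Phi}|(\widehat M-E\widehat M)(\phi1_A)|\le C\Big(E\sum_gc_g^2\mathbb E_g(A)\Big)^{1/2}. \tag{10}$$
To see this, symmetrize over groups. By the Cauchy–Schwarz inequality, the resulting Rademacher process is conditionally sub-Gaussian for the $L_2$ metric of the finite measure $\sum_gc_g^21_A\mathbb E_g$. The polynomial covering bound for VC classes and the entropy integral (van der Vaart and Wellner 1996, Theorem 2.6.7 and Corollary 2.2.8) bound its expected supremum by a constant times the square root of the mass of that measure. Jensen's inequality then gives (10).

**Lemma 2** *Let $P$ satisfy A1–A3. Suppose that*

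(a) *$E\widehat M=\rho(V)P+M'$, where $\rho\ge\rho_0>0$ and $\|M'\|\le\rho_0\epsilon_*$;*

(b) *$E\sum_gc_g^2\mathbb E_g(A)\le B\,E\widehat M(1_A)$ for every set $A$ defined by $V$;*

(c) *$B/\rho_0\le B'/n_e$ for some $B'\ge1$.*

*Then, for a suitable $h$, the estimator (7) has risk at most $C\min(1,B'\epsilon_0+\epsilon_*)^{\beta/(\beta+1)}$.*

*Proof* Take $h^{\beta+1}=B'\epsilon_0+\epsilon_*$. If this $h$ exceeds $\min(u,1-u)$, any bandwidth will do, because the loss is bounded. Let $a_0=(\alpha(u)^T,h\alpha'(u)^T)^T$, with the derivative replaced by zero if $\beta\le1$. Put $M_0=\rho P$ and
$$\Psi(a)=\sum_AM_0(g_a1_A)/M_0(A).$$

*Identification.* Write $t=a_0-a=(t_1^T,t_2^T)^T$. For regular observations in the window, $Y-W^Ta=\xi+W^Tt+O(h^\beta)$. The function $z\mapsto E[\psi(\xi+z)|X,U]$ is odd, nondecreasing and 1-Lipschitz, with slope at least $1/C_0$ on $[-1/2,1/2]$. Also $W^Tt$ is bounded and $\omega(X)\ge c$. Hence $\|\Psi(a_0)\|\le Ch^\beta$ and
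$$t^T\Psi(a)\ge c\sum_A\inf_{v\in A}E[(W^Tt)^2|V=v]-Ch^\beta\|t\| .$$
Partition $t_1+\tilde Ut_2$ as $(b_0,b_1,b_2)$, conformably with $X$. By A1 the conditional expectation is at least $c\{\|b_1\|^2+(b_0+b_2^TX_2)^2\}$. The expression in braces is a polynomial in $(X_2,\tilde U)$ with integral at least $c\|t\|^2$ and Lipschitz constant at most $C\|t\|^2$, where these constants depend only on $k$ and $d$. For large $J_0$ its lower Riemann sum is therefore at least $c\|t\|^2$. It follows that
$$\|\Psi(a)\|\ge c\|a-a_0\|-Ch^\beta . \tag{11}$$

*Stochastic error.* Let
$$\zeta=\sum_A\frac{|(\widehat M-M_0)(1_A)|+\sup_a\|(\widehat M-M_0)(g_a1_A)\|}{M_0(A)} .$$
We have $M_0(A)\ge c\rho_0h$ and $\epsilon_*\le h$, so $E\widehat M(1_A)\le CM_0(A)$. On the window $\|g_a\|\le2$, also for outliers. Each coordinate of $g_a$ ranges over a VC-subgraph class, being a fixed function times a monotone transform of a finite-dimensional family. By (10) and (a)–(c),
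$$E\zeta\le C\big[\epsilon_*/h+\{B'/(n_eh)\}^{1/2}\big]\le Ch^\beta .$$
If $\zeta\le1/2$, then $\sup_a\|\widehat\Psi(a)-\Psi(a)\|\le C\zeta$. Together with $\|\widehat\Psi(\widehat a)\|\le\|\widehat\Psi(a_0)\|$ and (11), this gives $\|\widehat a-a_0\|\le C(h^\beta+\zeta)$. The same bound holds for $\zeta>1/2$ by boundedness. Taking expectations completes the proof. ∎

### A.2 Lemmas for the lower bounds

The first lemma is classical.

**Lemma 3** *Let $0\le x_0<a<b$ and $D\ge1$. There is a finitely supported signed measure $\sigma$ on $[a,b]$ such that $\int g\,d\sigma=g(x_0)$ for all polynomials $g$ of degree at most $D$, and*
$$\|\sigma\|=T_D\Big(\frac{a+b-2x_0}{b-a}\Big)\le\cosh\big(2D\operatorname{artanh}\sqrt{a/b}\big).$$

*Proof* Let $g_0(x)=T_D\{(a+b-2x)/(b-a)\}$, and let $t_0<\dots<t_D$ be the points of $[a,b]$ with $g_0(t_j)=(-1)^j$. Give $t_j$ the value at $x_0$ of its Lagrange basis polynomial. This value has sign $(-1)^j$, so $\|\sigma\|=\int g_0\,d\sigma=g_0(x_0)\le g_0(0)$. ∎

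**Lemma 4** *Let $D\ge1$ be an integer, $\tau\le1$ and $p<\tau/(4D^2)$. There is a finitely supported random pair $(R,S)\in[p,\tau]\times\{-1,1\}$ such that $0<\Pr(S=-1)\le8D^2p/\tau$ and, for every $l\ge1$,*
$$\sum_{j=1}^lj\binom lj\big|E[SR^j(1-R)^{l-j}]\big|\le3lp\,e^{-2D}(1+15\tau)^{l-1}. \tag{12}$$

*Proof* Apply Lemma 3 with $x_0=p$, $a=\tau/(4D^2)$ and $b=\tau$. Then $\|\sigma\|\le\cosh(2\operatorname{artanh}\frac12)<2$. Let $\lambda(dx)=(p/x)(\mathbb D_p-\sigma)(dx)$, so that $\|\lambda\|\ge1$. Draw $R$ from $|\lambda|/\|\lambda\|$, and let $S$ be the sign of $\lambda$ at $R$. Then $\Pr(S=-1)\le2p/a$, and this probability is positive because $\sigma$ has total mass one. Moreover, $E[SR^{i+1}]$ vanishes for $0\le i\le D$ and is at most $3p\tau^i$ in absolute value for every $i$.

The left side of (12) equals
$$l\sum_{j=0}^{l-1}\binom{l-1}j\big|E[SR\cdot R^j(1-R)^{l-1-j}]\big| .$$
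Expand in powers of $R$. The absolute coefficients of $R\cdot R^i$ add up to $2^i\binom{l-1}i$. The expression is therefore at most
$$3lp\sum_{i>D}\binom{l-1}i(2\tau)^i\le3lp\,e^{-2D}(1+2e^2\tau)^{l-1},$$
and $2e^2<15$. ∎

**Lemma 5** *Let $P_0,P_1$ be laws of $Z$ under which $V$ has the same density, and let $\Delta=d_V(P_0,P_1)>0$. Let $\mu$ be a probability measure and $\nu$ a nonzero finite measure, both finitely supported in $[p,1]$, with $\|\nu\|\Delta\le\epsilon/(1-\epsilon)$. Put*
$$\Lambda=\sum_{j=1}^m\binom mj\Big|\int x^j(1-x)^{m-j}\,d(\mu-\nu)\Big| .$$
*Suppose that $\Lambda=0$ or $\nu\le2\mu$. Then the worst case error probabilities of any test of $P_0$ against $P_1$ sum to at least $1-\{n\Lambda\,d_C(P_0,P_1)\}^{1/2}$. Only selection probabilities with values in the support of $\mu+\nu$ are needed.*

*Proof* Reduce $\epsilon$ so that $\epsilon/(1-\epsilon)=\|\nu\|\Delta$. Let every cluster consist of $m$ copies of a single $Z$. Put $G_0=(P_1-P_0)_+$ and $G_1=(P_0-P_1)_+$.

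Consider first an auxiliary experiment in which each cluster has its own unobserved selection probability $R$. Under hypothesis $l\in\{0,1\}$, the pair $(R,Z)$ has law
$$Q_l=(1-\epsilon)(\mu\otimes P_l+\nu\otimes G_l).$$
Then $Q_1-Q_0=(1-\epsilon)(\mu-\nu)\otimes(P_1-P_0)$. On the empty pattern of indicators only $V$ is seen, and the two observed laws agree. On a pattern with $j\ge1$ complete cases they differ by
$$(1-\epsilon)\int x^j(1-x)^{m-j}d(\mu-\nu)\cdot(P_1-P_0),$$
and their sum is at least $(1-\epsilon)\int x^j(1-x)^{m-j}d\mu\cdot(P_0+P_1)$. If $\nu\le2\mu$, then $|\mu-\nu|\le\mu$. In either case of the lemma, the observed laws of one cluster therefore satisfy $d_C\le\Lambda d_C(P_0,P_1)$. This proves the bound in the auxiliary experiment.

It remains to approximate $Q_l^{\otimes n}$ in total variation by mixtures of admissible models. Fix $\eta\in(0,1)$ and divide $[0,1]^d$ into congruent cubes. Mark the cubes independently with probability $\eta$. Make $\pi$ constant on each cube, with independent values drawn from $\nu/\|\nu\|$ on marked cubes and from $\mu$ on the others. Let $H$ be $G_l$ conditioned on the marked cubes, or any law if they have mass zero.

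As the mesh tends to zero, the $G_l$-mass of the marked cubes tends to $\eta\Delta$ in probability, by Chebyshev's inequality. For fixed $n$ and $\eta$, replacing this normalizing mass by $\eta\Delta$ thus changes the mixture by $o(1)$. After the replacement, the law of the $Z$'s is dominated by $\{P_l+G_l/(\eta\Delta)\}^{\otimes n}$, so the event that two clusters share a cube has vanishing mass. Off that event, independence across cubes shows that the mixture law of the pairs $(\pi(V),Z)$ is the $n$-fold product of
$$(1-\epsilon)\big[\{(1-\eta)\mu+\eta\nu/\|\nu\|\}\otimes P_l+\nu\otimes G_l\big].$$
Letting the mesh and then $\eta$ tend to zero completes the proof. ∎

### A.3 Proofs of the main results

**Proof of Proposition 1** Given the covariates, the mean of $\phi$ is $\pm\{2F(|X^T(\alpha_1-\alpha_0)(U)|/2)-1\}$, with the plus sign under $H_1$. By (4), under $H_1$,
$$n^{-1}E\widehat M(\phi)\ge(1-\epsilon)\Delta\min q-\epsilon\max q ,$$
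where the extrema are over $[p,1]$. Under $H_0$ the mean is at most the negative of this number. The cluster terms are independent and bounded, so Hoeffding's inequality gives uniform consistency when the number is positive.

If the number is negative, let the outlying clusters consist of copies of one point at which $\phi=1$. Let $\pi$ maximize $q$ at the corresponding value of $V$ and minimize $q$ elsewhere. The mean under $H_0$ is then positive, so the test rejects with probability tending to one.

The last claim is trivial if $m=1$ or $mp>1$. Otherwise, for $j\ge1$,
$$p^j(1-p)^{m-j}\le e\,mp\cdot m^{-j}(1-1/m)^{m-j}.$$
If $c_q\ge0$, summing with coefficients $c_q(j)\binom mj$ gives $q(p)\le e\,mp\,q(1/m)$. ∎

**Proof of Theorem 4** Part (i) follows from Proposition 1, since $\kappa(q^*)=p_m$.

For (ii), apply Lemma 3 with $x_0=0$, $[a,b]=[p,1]$ and $D=m$. The positive and negative parts of $\sigma$ have the same moments of orders $1,\dots,m$. Their masses have difference one and sum $T_m(\frac{1+p}{1-p})$. Put $\mu=\sigma_+/\|\sigma_+\|$ and $\nu=\sigma_-/\|\sigma_+\|$. Then $\|\nu\|=p_m$ and $\Lambda=0$, and Lemma 5 applies. ∎

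**Proof of Theorem 1** By (4), for all $z\le\theta-b^*-\eta$,
$$n^{-1}E\widehat M(\operatorname{sign}(Y-z))\ge(1-\epsilon)p_m\{2F(b^*+\eta)-1\}-\epsilon>0 .$$
At $z=\theta+b^*+\eta$ the mean is at most the negative of this constant. By (10), the expected supremum over $z$ of the deviation from the mean is $O(n^{-1/2})$, uniformly. This proves the upper bound.

The values $\theta=\pm b$ give $\Delta=2F(b)-1$. Theorem 4(ii) applies to $b=b^*$, and to every $b$ when $\epsilon\ge p_m/(1+p_m)$. Apply it to the test that rejects when $\tilde\theta>0$. An error of this test implies $|\tilde\theta-\theta|\ge b$. The case $b^*=0$ is trivial. ∎

**Proof of Theorem 2 and Remark 1**

*Upper bound.* The stated $D$ satisfies $D\le m$ and $30D^2/m\le L/2+60$. By (4) and Lemma 1, Lemma 2 applies with $\rho_0=cn\kappa\ge cn_e$, $\epsilon_*=C\epsilon/\kappa$, and $B,B'$ of order $e^{L/2}$. Since $\kappa\le mpL$,
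$$e^{L/2}\epsilon_0=e^{-L/2}\{e\epsilon_0+\epsilon/(mp)\}\le C(\epsilon_0+\epsilon/\kappa). \tag{13}$$
The risk is therefore at most $Cr(\kappa)$.

If $\pi$ is known, take $c_i=N_i/\{m\pi(V_i)\}$. Lemma 2 then applies with $\rho_0=n/2$, $\epsilon_*=2\epsilon$, $B=2/\min(1,mp)$ and $B'=4$, and gives $Cr(1)$.

*Lower bound.* Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\chi(0)=1$. For $0<h\le1$ put $\theta_h(U)=c_1h^\beta\chi\{(U-u)/h\}$, with $c_1$ so small that $\theta_h\in\mathcal H(\beta)$ and $\theta_h\le1/4$. Under $P_\pm$, let $V$ be uniform, let $X_1$ consist of random signs and let $\xi$ be standard logistic, all independent, and put $Y=\pm\theta_h(U)+\xi$. These laws satisfy A1–A3, and
$$d_V(P_+,P_-)\le Ch^{\beta+1},\qquad d_C(P_+,P_-)\le Ch^{2\beta+1}. \tag{14}$$
If the worst case errors of every test between them sum to at least $1/2$, the minimax risk is at least $c_1h^\beta/4$. This holds in each of the following cases when $c$ is small enough. Only the first is needed if $\epsilon=0$.

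1. Let $h^{\beta+1}=c\min(1,\epsilon_0)$. Take $\pi\equiv p$, no outliers and identical observations within clusters. The sample laws satisfy $d_H^2\le Cn_eh^{2\beta+1}\le1/4$.

2. Let $h^{\beta+1}=c\epsilon$. Use Lemma 5 with $\mu=\nu=\mathbb D_p$.

3. Let $h^{\beta+1}=c\min(1,\epsilon/p_m)$. Use Theorem 4(ii).

4. Suppose that $L\le m$ and $mpL<1/540$, so that $\kappa=mpL$, and let $h^{\beta+1}=c\min(1,\epsilon/\kappa)$. Apply Lemma 4 with $D=\lceil2L\rceil\le3L$ and $\tau=L/(15m)$. Let $\mu$ be the law of $R$, and let $\nu=2\Pr(R\in\cdot\,,S=-1)$. Then $\nu\le2\mu$, $\|\nu\|\le C\kappa$ and $\int g\,d(\mu-\nu)=E[Sg(R)]$. By (12), $\Lambda\le3mp\,e^{-3L}$. Since $h^{\beta+1}/\epsilon_0\le ce^L$,
$$n_eh^{2\beta+1}=(h^{\beta+1}/\epsilon_0)^{\frac{2\beta+1}{\beta+1}}\le ce^{2L}. \tag{15}$$
Thus $n\Lambda d_C(P_+,P_-)\le1/4$, and Lemma 5 applies.

If the conditions of case 4 fail, then $\kappa\ge p_m/540$ by (6), and case 3 suffices. Together with case 1, this gives the lower bound $cr(\kappa)$. Cases 1 and 2 use only $\pi\equiv p$. They therefore give the lower bound $cr(1)$ when $\pi$ is known, and also over $\Pi_s$. ∎

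**Proof of Theorem 3** If $np<1$ or $n$ is bounded, then $r(1)\ge c$, and the result follows from case 1 above and the boundedness of the loss of (7). Assume therefore that $np\ge1$ and that $n$ is large. Then $L\le\log(e+n)$.

*Upper bound.* Put $\tau=\max\{p,(nL)^{-\gamma}\}$ and $\kappa=p/\tau=\min(1,pn^\gamma L^\gamma)$. Divide $[0,1]^d$ into $J^d$ congruent cubes, where $J=\lceil\tau^{-1/s}\rceil$. Since $\pi$ is nonnegative on $\mathbb R^d$ and $s\le2$,
$$\pi(v')\le\pi(v')+\pi(2v-v')\le2\pi(v)+2C_0\|v-v'\|^s .$$
Hence $\pi+\tau$ varies by at most a constant factor on each cube.

Let $Q=(1-\epsilon)P+\epsilon H$ and $n_1=\lfloor nJ^{-d}/(4C_0)\rfloor$. Then $n_1\ge cn^\gamma L^{\gamma-1}\ge c/(L\tau)$. Each cube has $Q$-probability at least $J^{-d}/(2C_0)$. By Chernoff's bound, every cube contains at least $n_1$ observations, except on an event of probability at most $J^de^{-cn_1}\le C/n$. On that event use the estimate zero, which adds at most $Cr(\kappa)$ to the risk. Otherwise condition on the cube to which each observation belongs.

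Put $m'=\min(n_1,\lceil1/\tau\rceil)$. In each cube form $K=\lfloor n_1/m'\rfloor$ groups of size $m'$ from the first observations, complete or not. The total number of groups is $G=KJ^d\ge cn\tau$. Use (3) with group size $m'$ and $q=q_D$, where $D=\lceil c_2\tau^{-1/2}\rceil$. For small $c_2$ and large $n$ we have $D\le m'$ and $30D^2/m'\le L/2+60$.

In a cube $I$, let $\pi_I=\int\pi\,dQ(\cdot|I)$. The number of complete cases in a group is $\mathrm{Bin}(m',\pi_I)$. Given that number, they are independent with law $\pi\,Q(\cdot|I)/\pi_I$. Therefore
$$E\widehat M=K\sum_Iw\,Q(\cdot|I),\qquad w(v)=\pi(v)\,q_D(\pi_I)/\pi_I\quad(v\in I).$$
By Lemma 1 and the bound on the variation of $\pi+\tau$, the function $w$ is of order $\pi/(\pi+\tau)$. Hence $c\kappa\le w\le C$.

Replace each $Q(\cdot|I)$ by $P(\cdot|I)$. This gives a measure $\rho P$ with $\rho\ge cG\kappa\ge cnp$, and a remainder satisfying
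$$\|M'\|\le CK\sum_I\epsilon H(I)/Q(I)\le CG\epsilon .$$
Lemma 1 gives condition (b) of Lemma 2 with $B=Ce^{L/2}$. Lemma 2 thus applies with $\epsilon_*=C\epsilon/\kappa$ and $B'=Ce^{L/2}$. The calculation (13), with $n^\gamma$ in place of $m$, bounds the risk by $Cr(\kappa)$.

*Lower bound.* Now put $\kappa=pn^\gamma L^{2-\gamma}$. The bound $cr(1)$ is already proved, so assume that $\epsilon>0$ and that $\kappa$ is below a small constant. Put
$$J=\lceil(n/L)^{1/(s+d)}\rceil,\qquad\tau=c_3J^{-s},\qquad D=\lceil2L\rceil,$$
where $c_3\le1/15$. Then $D^2p/\tau\le C\kappa$, so Lemma 4 applies. Let $(R_z,S_z)$, $z\in\mathbb Z^d$, be independent copies of its pair.

Fix a smooth $\varphi\ge0$ supported in $[-1,1]^d$ whose integer translates sum to one. Put $\varphi_z(v)=\varphi(Jv-z)$ and
$$\pi(v)=\sum_zR_z\varphi_z(v).$$
For small $c_3$, every realization belongs to $\Pi_s$. Take $\theta_h$ as before, with $h^{\beta+1}=c\min(1,\epsilon/\kappa)$.

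Under hypothesis $\pm$, generate each observation as follows. Draw $V$, $X_1$ and $\xi$ as under $P_\pm$, and draw a label $z$ with probability $\varphi_z(V)$. Set $Y=\pm S_z\theta_h(U)+\xi$, and select the observation with probability $R_z$.

Let $f$ be the logistic density. Without the labels, the observed data have the same law as in model (2) with selection probability $\pi$ and conditional response density
$$(1-w)f(y\mp\theta_h)+wf(y\pm\theta_h),\qquad w(v)=\sum_{z:S_z=-1}R_z\varphi_z(v)/\pi(v).$$
Since $\log f$ is 1-Lipschitz, this density is at least $(1-2w\theta_h)f(y\mp\theta_h)$. The law is thus a contamination, at level $\epsilon'=\int2w\theta_h\,dv$, of a regular law with intercept $\pm\theta_h$. The regular design density is $(1-2w\theta_h)/(1-\epsilon')\in[1/2,2]$, so A1–A3 hold.

At most $2^d$ of the $\varphi_z(v)$ are nonzero, so $Ew(v)\le2^d\Pr(S=-1)\le C\kappa$. Hence $E\epsilon'\le C\kappa h^{\beta+1}$. For small $c$, Markov's inequality gives $\Pr(\epsilon'>\epsilon)\le1/8$.

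To bound the distance between the two mixtures, reveal the labels. They have the same law under both hypotheses, and given the labels the groups with different labels are independent. Group $z$ has size $l_z\sim\mathrm{Bin}(n,v_z)$, where $v_z=\int_{[0,1]^d}\varphi_z\le J^{-d}$. For $v_z>0$ put $P_\pm^z=\varphi_zP_\pm/v_z$.

On a pattern with $j$ complete cases in group $z$, their joint subprobability law is
$$A_+(P_\pm^z)^{\otimes j}+A_-(P_\mp^z)^{\otimes j},\qquad A_\pm=E\big[1\{S=\pm1\}R^j(1-R)^{l_z-j}\big].$$
The covariates of the incomplete cases are independent of these and have the same law under both hypotheses. The pattern therefore contributes to $d_C$ the amount
$$\frac{(A_+-A_-)^2}{A_++A_-}\,d_C\big((P_+^z)^{\otimes j},(P_-^z)^{\otimes j}\big)\le2j\,|A_+-A_-|\,d_H^2(P_+^z,P_-^z).$$
Sum over patterns using (12). Since $15n\tau J^{-d}\le L$,
$$E\big[l_z(1+15\tau)^{l_z-1}\big]=nv_z(1+15\tau v_z)^{n-1}\le nv_ze^L .$$
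Also $\sum_zv_zd_H^2(P_+^z,P_-^z)=d_H^2(P_+,P_-)$. By (14), the two mixtures satisfy $d_H^2\le Cnp\,e^{-3L}h^{2\beta+1}$.

Again $h^{\beta+1}/\epsilon_0\le ce^L$, so (15) holds, and $d_V\le1/4$ for small $c$. Allowing for the event $\epsilon'>\epsilon$, the worst case errors of any test sum to at least $1-1/4-2/8=1/2$. The minimax risk is therefore at least $c_1h^\beta/4$. Together with the bound $cr(1)$, this completes the proof. ∎
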